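\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HV}{\mathcal{HV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Hypervolume Regret for Multi-Objective Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-objective Bayesian optimization, $k$ objectives on $[0,1]^n$ are drawn from Gaussian process priors and observed with noise. The \emph{hypervolume regret} is the volume dominated by the Pareto frontier but not by the points queried so far. Golovin and Zhang (2020) stated a bound of $\widetilde O(\sqrt T)$ on its sum over $T$ rounds. We find the true order for the squared exponential kernel. With $d=\min\{n,k-1\}$, the optimal expected cumulative regret is $\Theta(T^{1-1/d})$ if $d\ge2$, and it is polylogarithmic if $d=1$. Thus for two objectives $\sqrt T$ improves to $\operatorname{polylog}T$, for $d=2$ all logarithmic factors can be removed, and for $d\ge3$ the earlier bound is false. The proof has two main parts. A Gaussian comparison argument shows that the hypervolume lost by trusting the posterior mean is \emph{quadratic} in the posterior error. A new random scalarization recovers any frontier in $[0,1]^k$ from $T$ points up to expected volume $\pi\sqrt k\,T^{-1/(k-1)}$. This is optimal in both $k$ and $T$, and it closes the gap between the exponents $1/(k+1)$ and $1/(k-1)$ left by Zhang (2024).
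\end{abstract}

\section{Introduction}

When several expensive objectives $F=(f_1,\dots,f_k)$ compete, no single input maximizes all of them, and an optimizer should return a set of inputs that represents the Pareto frontier. Such a set is usually scored by its \emph{hypervolume indicator}, the volume of the region that it dominates \cite{zt}. With $T$ noisy evaluations the score falls short of the optimum for two reasons. There is a \emph{geometric} error, because $T$ points cannot fill a continuous frontier. There is also a \emph{statistical} error, because the position of the frontier must be learned.

A simple way to spread points along the frontier is to draw a random scalarization $s_\lambda:\R^k\to\R$ in each round and maximize it. Paria, Kandasamy and P\'oczos \cite{paria} bounded the scalarized regret of this method under Gaussian process (GP) priors, for the upper confidence bound (UCB) and Thompson sampling (TS) rules. Golovin and Zhang \cite{gz} discovered that the hypervolume is an average of maximized scalarizations. Their main result \cite[Theorem 8]{gz} states that UCB and TS with these scalarizations have cumulative hypervolume regret
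\begin{equation}\label{eq:gz}
O\big(k^2\sqrt{n\gamma_T\,T\log T}\big),
\end{equation}
where $n$ is the input dimension and $\gamma_T$ is the maximum information gain. They describe the dependence on $T$ as tight.

The bound \eqref{eq:gz} contains no geometric term. Zhang \cite{zhang} later studied that term, and his results are the strongest we know for hypervolume regret on continuous frontiers. For a known frontier, he proves that $T$ random hypervolume scalarizations leave an error of $O(T^{-1/(k+1)})$, and that on some frontier any $T$ points leave $\Omega(T^{-1/(k-1)})$. (His abstract writes both as $T^{-1/k}$.) For linear bandits he adds a statistical term of order $T^{-1/2}$, up to logarithms. The exponent $k-1$ is also familiar from the approximate Pareto sets of Papadimitriou and Yannakakis \cite{py}; see \cite{compton,wegel} for recent work on such pointwise covers. Hypervolume guarantees over finitely many arms appear in \cite{zuluaga,gutowski}.

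The statistical terms in \cite{paria,gz,zhang} are all proportional to the width of a confidence interval, so they cannot decay faster than $T^{-1/2}$. The standard lower bounds do not show that this is necessary here. They either take the worst case over a function class \cite{sbc}, or charge for every query rather than for the best ones so far \cite{scarlett}. In fact, for one objective and finitely many arms, Komiyama et al.\ \cite{komiyama} show that Bayesian simple regret is of order $1/T$. We prove a similar speedup for an entire Pareto frontier on a continuous domain.

\subsection{Our contributions}

Let $r_t$ be the hypervolume regret after $t$ queries and let $R_T=\sum_{t\le T}r_t$, the quantity in \eqref{eq:gz}. Our main result is the following.

\begin{theorem}[Optimal Regret: Informal Restatement of Theorems~\ref{thm:smooth} and~\ref{thm:lower}]
Fix squared exponential priors and let $d=\min\{n,k-1\}$. The smallest expected cumulative hypervolume regret of any algorithm is
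\[
\E R_T=\begin{cases}
\Theta(\log T)& \text{if } n=1,\\
\Omega(\log T)\text{ and }O(\log^{n+6}T)& \text{if } k=2,\\
\Theta(T^{1-1/d})& \text{if } d\ge2.
\end{cases}
\]
One algorithm, which does not need to know $T$, attains all three upper bounds.
\end{theorem}

For $n\ge3$ and $k\ge4$ the lower bound contradicts \eqref{eq:gz}. The proof in \cite{gz} bounds the regret of the query $x_t$ under a fresh weight $\lambda$ by its regret under the weight $\lambda_t$. This step is not valid, because $x_t$ is chosen using $\lambda_t$. Zhang's lower bound already points to this obstruction, and we show that it occurs under the GP prior itself.

The upper bounds follow from a result for general kernels. It involves a number $\rho_T$, the largest ratio of posterior to prior variance among the values and increments of the objectives after $T$ exploratory queries.

\begin{theorem}[General Kernels: Informal Restatement of Theorem~\ref{thm:general}]
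For H\"older continuous kernels and objectives of unit scale, the regret after $\Theta(T)$ queries is, in expectation,
\[
O\Big(\sqrt k\,T^{-1/(k-1)}+k\min\Big\{\rho_T,\ \sqrt{kn\gamma_T\log T/T}\Big\}\Big).
\]
\end{theorem}

The gain comes from the fact that $\rho_T$ is a ratio of variances and appears without a square root. For the squared exponential kernel, $\rho_T=O(\gamma_T\log^4T/T)$. The first term cannot be improved for worst-case frontiers, even as a function of $k$.

\begin{lemma}[Covering a Frontier: Informal Restatement of Lemmas~\ref{lem:cover} and~\ref{lem:coverlower}]
In the worst case over frontiers in $[0,1]^k$, the hypervolume error of the best $T$ points is $\Theta(\min\{1,\sqrt k\,T^{-1/(k-1)}\})$, with absolute constants. This error is attained by maximizing $T$ independent random scalarizations.
\end{lemma}

The fast statistical rate is proved for an algorithm that separates exploration from optimization, and we do not claim it for UCB or TS. For those rules we give a corrected form of \eqref{eq:gz}. In summary, the paper provides:
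\begin{itemize}
\item A random scalarization that is optimal in $k$ and $T$, and the optimal exponent for the scalarization of \cite{gz}.
\item A comparison inequality for expected hypervolume that makes the statistical error second order.
\item Matching bounds on Bayesian hypervolume regret for the squared exponential kernel (up to logarithms when $k=2$) and for a range of Mat\'ern kernels.
\item A reduction from hypervolume regret to scalarized regret that applies to UCB and TS.
\end{itemize}

\section{Preliminaries}

Throughout, $\X=[0,1]^n$, $k\ge2$, and $z\in\R^k$ is a fixed reference point. Vector inequalities are coordinatewise, $\one$ is the all-ones vector, and $a_+=\max\{a,0\}$. We write $\Lip(f)$ for the Lipschitz constant with respect to $\ell_\infty$, and $\|\cdot\|_{L^2}$ for the root mean square of a random variable. Ties are broken by any fixed measurable rule.

\begin{definition}
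The {\bf hypervolume} of a compact set $Y\subset\R^k$ is
\[
\HV_z(Y)=\vol\{u: z\le u\le y\text{ for some }y\in Y\}.
\]
The {\bf hypervolume regret} of queries $x_1,\dots,x_T$ is $r_T=\HV_z(F(\X))-\HV_z(\{F(x_1),\dots,F(x_T)\})$, and the cumulative regret is $R_T=\sum_{t\le T}r_t$.
\end{definition}

The compact set $F(\X)$ has the same hypervolume as its Pareto frontier, so this is the regret used in \cite{gz}.

\subsection{Gaussian Process Model}

The objectives $f_i\sim\mathcal{GP}(0,\kappa_i)$ are independent and have continuous paths. The kernels are known and satisfy $\kappa_i(x,x)\le1$. A query at $x$ returns each $f_i(x)$ plus independent $\mathcal N(0,\tau_i^2)$ noise, where $0<\tau_i\le1$. We assume that
\[
\|f_i(x)-f_i(x')\|_{L^2}\le L\|x-x'\|_\infty^\alpha
\]
for some $L\ge1$ and $\alpha\in(0,1]$. Expectations are over the prior, the noise and the algorithm. The scale of the problem is measured by
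\[
B=\max_i\E\max_{x\in\X}(f_i(x)-z_i)_+,\qquad W=\max_i\E\max_{x\in\X}(f_i(x))_+ .
\]
Both are finite, and they are equal when $z=0$. In \cite{gz} the scale is instead fixed by assuming $F(\X)\subseteq[0,2/5]^k$, which cannot hold almost surely for a nonzero Gaussian process. We do not assume it. Since $r_T\ge0$, our upper bounds also hold conditionally on that event after division by its probability, when this is positive.

A \emph{squared exponential} kernel is a positive multiple of $\exp(-\|x-x'\|_2^2/(2\ell^2))$. A \emph{Mat\'ern-$\nu$} kernel is a stationary kernel with spectral density proportional to $(\ell^{-2}+\|\omega\|_2^2)^{-\nu-n/2}$. We call the prior \emph{smooth} if all kernels are squared exponential, or all are Mat\'ern-$\nu$ with $\nu>1$. Amplitudes and length scales may depend on $i$. Under a smooth prior each $f_i$ is a Gaussian random element of $C^1(\X)$, so $\E\Lip(f_i)<\infty$ \cite{at}.

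Let $\gamma_T$ be the larger of $1$ and the maximum information gain, which is the maximum of $\frac12\log\det(I+\tau_i^{-2}K_i)$ over $i$ and over kernel matrices $K_i$ of $\kappa_i$ at $T$ points. For squared exponential kernels $\gamma_T=O(\log^{n+1}T)$ \cite{srinivas}.

We explore by maximum variance sampling, as in \cite{vakili}. Let $\sigma^2_{i,t}(x)$ be the posterior variance of $f_i(x)$ given observations at $\xi_1,\dots,\xi_t$, and let $\xi_{t+1}$ maximize $\max_i\sigma_{i,t}^2(x)$. Posterior variances do not depend on the observed values, so the sequence $(\xi_t)$ is deterministic. They also decrease with $t$, which gives
\begin{equation}\label{eq:v}
v_m:=\max_{i,x}\sigma_{i,m}^2(x)\le\frac1m\sum_{i=1}^k\sum_{t=1}^m\sigma_{i,t-1}^2(\xi_t)\le\frac{3k\gamma_m}{m}.
\end{equation}
The last step uses $a\le\log(1+a/\tau_i^2)/\log2$ for $a\in[0,1]$, and the identity $\sum_t\log(1+\tau_i^{-2}\sigma_{i,t-1}^2(\xi_t))=\log\det(I+\tau_i^{-2}K_i)$ from \cite{srinivas}.

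Let $\mu=(\mu_1,\dots,\mu_k)$ be the posterior mean given observations at $\xi_1,\dots,\xi_m$, and let $\eps_i=f_i-\mu_i$. Because the design is deterministic, the pairs $(\mu_i,\eps_i)$ are centered Gaussian and independent across $i$, and the residuals $\eps_i$ are independent of these observations.

\begin{definition}
The {\bf residual variance ratio} $\rho_m$ is the least $\rho\in[0,1]$ such that, for all $i$ and all $x,x'\in\X$,
\[
\Var\eps_i(x)\le\rho\Var f_i(x),\qquad \Var\big(\eps_i(x)-\eps_i(x')\big)\le\rho\Var\big(f_i(x)-f_i(x')\big).
\]
\end{definition}

\section{Warped Scalarization}

This section treats the geometric error, for a known compact set $Y\subseteq[0,1]^k$. The scalarization of \cite{gz} is $s^{\rm HV}_\lambda(y)=\min_i(y_i/\lambda_i)^k$, with $\lambda$ uniform on the positive part of the unit sphere. It searches along a random ray from the origin. We search along lines parallel to $\one$, as in the scalarization of Pascoletti and Serafini \cite{ps}, after a change of coordinates.

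Let $\Lambda=\{\lambda\in[0,1]^k:\min_i\lambda_i=0\}$ be the union of the $k$ lower faces of the cube, and write $\lambda\sim\Lambda$ for a uniform sample. Each point of the cube equals $\lambda+t\one$ for a unique $\lambda\in\Lambda$ and $t\ge0$, and this parametrization has unit Jacobian on each face. Hence, for measurable $S\subseteq[0,1]^k$,
\begin{equation}\label{eq:lines}
\vol(S)=k\,\E_{\lambda\sim\Lambda}\operatorname{length}\{t\ge0:\lambda+t\one\in S\}.
\end{equation}
The function $\phi(a)=a-\sin(2\pi a)/(2\pi)$ is an increasing bijection of $[0,1]$, with $\phi'(a)=2\sin^2(\pi a)$. The \emph{warped scalarization} is
\[
s_\lambda(y)=\min_i\big(\phi^{-1}(y_i)-\lambda_i\big),\qquad\lambda\sim\Lambda .
\]

\begin{lemma}[Covering by Random Scalarizations]\label{lem:cover}
Let $Y\subseteq[0,1]^k$ be nonempty and compact. Let $y_1,\dots,y_m$ be maximizers over $Y$ of $m$ independent random scalarizations. Then $\HV_0(Y)-\E\HV_0(\{y_1,\dots,y_m\})$ is at most
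\begin{enumerate}
\item[(a)] $\pi\sqrt k\,m^{-1/(k-1)}$ for the warped scalarization $s_\lambda$;
\item[(b)] $9k\,m^{-1/(k-1)}$ for the hypervolume scalarization $s_\lambda^{\rm HV}$.
\end{enumerate}
\end{lemma}

Part (b) improves the exponent $1/(k+1)$ of \cite{zhang} for the same algorithm, and it does not require $Y$ to stay away from the coordinate hyperplanes. To obtain a bound with probability $1-\delta$, one can split the samples into $\lceil\log_2(1/\delta)\rceil$ groups and apply Markov's inequality to each.

The idea is that a point at depth $w$ below the frontier is dominated as soon as one search line passes through the cube of side $w$ above it. Each line does so with probability about $w^{k-1}$, so essentially only a shell of thickness $m^{-1/(k-1)}$ is missed. A shell of thickness $w$ can have volume close to $kw$. After warping, its measure is controlled by a sum of $k$ independent centered variables, and $k$ becomes $\sqrt k$. The same cancellation bounds the total influence of monotone Boolean functions \cite{bt}, and $\phi'$ is the classical density of least Fisher information on an interval. The resulting bound is optimal.

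\begin{lemma}[Optimality of the Cover]\label{lem:coverlower}
Let $Y=\{y\in[0,1]^k:\sum_iy_i=k/2\}$. For every $m\ge1$ and all $y_1,\dots,y_m\in Y$,
\[
\HV_0(Y)-\HV_0(\{y_1,\dots,y_m\})\ge\tfrac1{60}\min\{1,\sqrt k\,m^{-1/(k-1)}\}.
\]
\end{lemma}

Both lemmas are proved in the appendix.

\section{Regret Bounds}

Algorithm~\ref{alg} runs in epochs of doubling size. Each epoch learns a posterior mean and then covers the frontier of that mean. It also queries a grid, which matters only when $n\le k-1$.

\begin{algorithm}[ht]
\caption{Warped Scalarization of the Posterior Mean}\label{alg}
\For{$m=1,2,4,8,\dots$}{
\textbf{Explore:} Query $\xi_1,\dots,\xi_m$. Let $\mu$ be the posterior mean given only these observations.\\
\textbf{Rescale:} Set $b_i=\max_x(\mu_i(x)-z_i)_+$ and $\hat\mu_i(x)=(\mu_i(x)-z_i)_+/b_i$, with $0/0=0$.\\
\textbf{Cover:} For each of $m$ independent draws $\lambda\sim\Lambda$, query a maximizer of $s_\lambda(\hat\mu(x))$.\\
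\textbf{Grid:} Split $\X$ into $\lfloor m^{1/n}\rfloor^n$ equal cubes and query their centers.
}
\end{algorithm}

We must compare the frontier of $\mu$ with that of $F$. For a typical sample their hypervolumes differ by an amount of first order in $F-\mu$, but the first order term cancels in expectation. We capture this with the Sudakov--Fernique inequality, in Vitale's form for non-centered vectors.

\begin{theorem}[\cite{vitale}; Theorem 1.2 in \cite{chatterjee}]\label{thm:sf}
Let $(U_j)$ and $(V_j)$ be finite Gaussian vectors with $\E U_j=\E V_j$ and $\Var(U_j-U_l)\le\Var(V_j-V_l)$ for all $j,l$. Then $\E\max_jU_j\le\E\max_jV_j$.
\end{theorem}

This applies because hypervolume, as a function of one objective, is an integral of maxima. Let $G=(g_1,\dots,g_k)$ be continuous, let $A\subseteq\X$ be compact, and fix $i$. For $u=(u_j)_{j\ne i}$ put $A_u=\{x\in A:g_j(x)\ge u_j\text{ for all }j\neq i\}$. By Fubini's theorem,
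\begin{equation}\label{eq:slice}
\HV_z(G(A))=\int_{u\ge(z_j)_{j\ne i}}\ \max_{x\in A_u}\,(g_i(x)-z_i)_+\,du,
\end{equation}
where an empty maximum is $0$. The sets $A_u$ do not involve $g_i$. In particular, $\HV_z(G(A))$ is convex in each $g_i$ separately.

\begin{lemma}[Replacing Objectives]\label{lem:replace}
Let $G=(g_1,\dots,g_k)$ be a random continuous function such that the pairs $(f_i,g_i)$ are independent and $\E\max_\X(g_i-z_i)_+\le B$ for all $i$. Suppose that $\Delta\ge0$ satisfies
\begin{equation}\label{eq:delta}
\E\max_S(f_i-z_i)_+-\E\max_S(g_i-z_i)_+\le\Delta
\end{equation}
for all $i$ and all deterministic compact $S\subseteq\X$. Then $\E\HV_z(F(\X))-\E\HV_z(G(\X))\le kB^{k-1}\Delta$.
\end{lemma}

\begin{proof}
Replace $f_i$ by $g_i$ for $i=1,\dots,k$ in turn. At step $i$, let $h_j\in\{f_j,g_j\}$ be the current $j$th coordinate, and condition on $(h_j)_{j\ne i}$. This fixes the sets $\X_u$ in \eqref{eq:slice} and leaves the law of $(f_i,g_i)$ unchanged. The expected integrand therefore drops by at most $\Delta$ for each $u$. The set $\X_u$ is empty for $u$ outside a box of volume $\prod_{j\ne i}\max_\X(h_j-z_j)_+$, and by independence this volume has mean at most $B^{k-1}$. So each step costs at most $B^{k-1}\Delta$.
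\end{proof}

\begin{lemma}[Hypervolume Comparison]\label{lem:compare}
Let $\mu$ be the posterior mean given observations at $\xi_1,\dots,\xi_m$. Then
\begin{equation}\label{eq:compare}
\E\HV_z(F(\X))-\E\HV_z(\mu(\X))\le kB^{k-1}\min\Big\{W\rho_m,\ \max_i\E\|\eps_i\|_\infty\Big\}.
\end{equation}
Moreover, if a finite set $A\subseteq\X$ is chosen using only $\mu$ and independent randomness, then
\begin{equation}\label{eq:jensen}
\E\HV_z(F(A))\ge\E\HV_z(\mu(A)).
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E\max_\X(\mu_i-z_i)_+\le B$, so we may use Lemma~\ref{lem:replace} with $G=\mu$. Clearly \eqref{eq:delta} holds with $\Delta=\max_i\E\|\eps_i\|_\infty$. We show that it also holds with $\Delta=W\rho_m$.

Let $\theta=\sqrt{1-\rho_m}$. Since $f_i$ is the sum of the independent processes $\mu_i$ and $\eps_i$, the definition of $\rho_m$ gives
\[
\Var\mu_i(x)\ge\theta^2\Var f_i(x),\qquad \Var\big(\mu_i(x)-\mu_i(x')\big)\ge\theta^2\Var\big(f_i(x)-f_i(x')\big).
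\]
For finite $S$, apply Theorem~\ref{thm:sf} to $(\theta f_i(x)-z_i)_{x\in S}$ and $(\mu_i(x)-z_i)_{x\in S}$, each with one extra coordinate equal to $0$. This yields
\[
\E\max_S(\theta f_i-z_i)_+\le\E\max_S(\mu_i-z_i)_+ .
\]
The inequality extends to compact $S$ by monotone convergence along a countable dense subset. On every sample path,
\[
\max_S(f_i-z_i)_+\le\max_S(\theta f_i-z_i)_++(1-\theta)\max_\X(f_i)_+ .
\]
Taking expectations and using $1-\theta\le\rho_m$ gives \eqref{eq:delta} with $\Delta=W\rho_m$. This proves \eqref{eq:compare}.

Given $(\mu,A)$, the residuals $\eps_1,\dots,\eps_k$ are independent and centered. Since hypervolume is convex in each objective, $k$ applications of Jensen's inequality give $\E[\HV_z(F(A))\mid\mu,A]\ge\HV_z(\mu(A))$. This proves \eqref{eq:jensen}.
\end{proof}

\begin{theorem}\label{thm:general}
Run Algorithm~\ref{alg} for $T\ge3$ queries, and let $m$ be the size of the last completed epoch. Then $T/12<m\le T$, and for an absolute constant $C$,
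\begin{equation}\label{eq:main}
\E r_T\le\pi\sqrt k\,B^k\,m^{-1/(k-1)}+kB^{k-1}\min\left\{W\rho_m,\ C\sqrt{\frac{kn\gamma_m\log(2Lm)}{\alpha m}}\right\}.
\end{equation}
If the sample paths are Lipschitz, then also
\begin{equation}\label{eq:grid}
\E r_T\le kB^{k-1}\max_i\E\Lip(f_i)\;m^{-1/n}.
\end{equation}
\end{theorem}

\begin{proof}
The epoch of size $m$ makes between $m$ and $3m$ queries. The epoch of size $2m$ therefore ends by time $3(4m-1)$, and $T/12<m\le T$ follows.

Let $A$ be the set queried in the Cover step of epoch $m$. For every compact $S\subseteq\X$ we have $\HV_z(\mu(S))=\HV_0(\hat\mu(S))\prod_ib_i$. The $b_i$ are independent with means at most $B$. Applying Lemma~\ref{lem:cover}(a) to $\hat\mu(\X)$ conditionally on $\mu$ gives
\[
\E\big[\HV_z(\mu(\X))-\HV_z(\mu(A))\big]\le\pi\sqrt k\,B^km^{-1/(k-1)}.
\]
The other queries can only reduce the regret. Hence, by \eqref{eq:jensen},
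\[
\E r_T\le\E\big[\HV_z(F(\X))-\HV_z(\mu(\X))\big]+\E\big[\HV_z(\mu(\X))-\HV_z(\mu(A))\big].
\]
The first term is bounded by \eqref{eq:compare}, so it remains to bound $\E\|\eps_i\|_\infty$. By \eqref{eq:v}, the variance of $\eps_i(x)$ is at most $v:=\min\{1,3k\gamma_m/m\}$, and $v\ge1/m$. The increments of $\eps_i$ are no larger in $L^2$ than those of $f_i$. So for $\eta\le1$, the cube is covered by $(L/\eta)^{n/\alpha}$ balls of radius $\eta$ in the $L^2$ metric of $\eps_i$. Dudley's entropy bound \cite{at} gives, with absolute constants,
\[
\E\|\eps_i\|_\infty\le C'\Big(\sqrt v+\int_0^{\sqrt v}\sqrt{(n/\alpha)\log(L/\eta)}\,d\eta\Big)\le C''\sqrt{v\,(n/\alpha)\log(2Lm)}.
\]
This proves \eqref{eq:main}.

For \eqref{eq:grid}, every $x\in\X$ has a grid point $x'$ with $\|x-x'\|_\infty\le1/(2\lfloor m^{1/n}\rfloor)\le m^{-1/n}$. Put $g_i=f_i-\Lip(f_i)m^{-1/n}$. Then $G(x)\le F(x')$, so $r_T\le\HV_z(F(\X))-\HV_z(G(\X))$. Now apply Lemma~\ref{lem:replace} with $\Delta=\max_i\E\Lip(f_i)\,m^{-1/n}$.
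\end{proof}

For smooth priors, a small posterior variance forces a small posterior variance of the gradient, and this controls $\rho_m$. In the next three results, constants may depend on $n,k,z,\beta$, the kernels and the noise levels.

\begin{lemma}[Residual Variance Ratio]\label{lem:rho}
For squared exponential kernels, $\rho_m=O(\gamma_m\log^4m/m)$. For Mat\'ern-$\nu$ kernels with $\nu>1$, we have $\rho_m=O(m^{-\beta})$ for every $\beta<\beta_\nu:=\frac{2\nu-2}{2\nu+n}$.
\end{lemma}

The proof is in the appendix. We can now state the main upper bound.

\begin{theorem}\label{thm:smooth}
Let $d=\min\{n,k-1\}$. Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item[(a)] For squared exponential kernels, $\E r_T=O(T^{-1/d})$ if $k\ge3$ or $n=1$, and $\E r_T=O(\log^{n+5}T/T)$ if $k=2$. Consequently $\E R_T$ is $O(T^{1-1/d})$ if $d\ge2$, is $O(\log T)$ if $n=1$, and is $O(\log^{n+6}T)$ if $k=2$.
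\item[(b)] For Mat\'ern-$\nu$ kernels with $\nu>1$, $\E r_T=O(T^{-1/d})$ if $n\le k-1$ or $\beta_\nu>1/(k-1)$. Otherwise $\E r_T=O(T^{-\beta})$ for every $\beta<\beta_\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $n\le k-1$, then $d=n$ and \eqref{eq:grid} gives $\E r_T=O(T^{-1/d})$. Otherwise $d=k-1$, and \eqref{eq:main} gives $\E r_T=O(T^{-1/d}+\rho_m)$ with $m=\Theta(T)$. Part (b) now follows from Lemma~\ref{lem:rho}. In case (a) the lemma gives $\rho_m=O(\log^{n+5}T/T)$, which is $O(T^{-1/d})$ when $d\ge2$. Summing over rounds gives the cumulative bounds.
\end{proof}

For comparison, with the usual Mat\'ern estimate $\gamma_T=\widetilde O(T^{n/(2\nu+n)})$, the bound \eqref{eq:gz} corresponds to the exponent $\nu/(2\nu+n)$. This is smaller than $\beta_\nu$ whenever $\nu>2$.

The rate $T^{-1/d}$ is optimal, even for an algorithm that is told $F$. Like the lower bound in \cite{zhang}, ours is a packing argument. To apply it to a GP, we make it stable under $C^1$ perturbations of the objectives. The proof is in the appendix.

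\begin{theorem}\label{thm:lower}
For every smooth prior and every $z$, there are a constant $c>0$ and an event of positive probability, depending only on $F$, on which both of the following hold:
\begin{enumerate}
\item[(i)] $F(\X)\subseteq z+[1/5,2/5]^k$;
\item[(ii)] $r_T\ge c\,T^{-1/d}$ for all $T\geq1$ and all $x_1,\dots,x_T\in\X$, where $d=\min\{n,k-1\}$.
\end{enumerate}
Hence every algorithm has $\E R_T=\Omega(T^{1-1/d})$ if $d\ge2$, and $\E R_T=\Omega(\log T)$ if $d=1$.
\end{theorem}

Take $z=0$, $n\ge3$, $k\ge4$ and squared exponential kernels. On this event the range assumption of \cite{gz} holds and $R_T=\Omega(T^{2/3})$. So \eqref{eq:gz} fails whether or not one conditions on that assumption.

Finally we return to UCB and TS. Let $\bar y$ be the vector $y-z$ with each coordinate clipped to $[0,1]$, and define the unwarped scalarization $\bar s_\lambda(y)=\min_i(\bar y_i-\lambda_i)_+$. Let $\bar r_T$ be the hypervolume regret measured inside $z+[0,1]^k$. It equals $r_T$ whenever $F\le z+\one$, as is assumed in \cite{gz}. Paria et al.\ \cite{paria} noted that Lipschitz continuity in $\lambda$ lets one pass from sampled to fresh weights with an $o(1)$ error. The next result, proved in the appendix, quantifies this for hypervolume.

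\begin{theorem}\label{thm:ucb}
Let $T\ge2$, let $\lambda_1,\dots,\lambda_T\sim\Lambda$ be independent, and let $x_1,\dots,x_T$ be any queries, possibly dependent on these weights. Put $R_C(T)=\sum_{t\le T}\big[\max_x\bar s_{\lambda_t}(F(x))-\bar s_{\lambda_t}(F(x_t))\big]$. Then, for an absolute constant $C$,
\[
\E\bar r_T\le\frac kT\,\E R_C(T)+C\big(k\,T^{-1/(k-1)}+T^{-1/2}\log T\big).
\]
\end{theorem}

Theorem 1 of \cite{paria} gives $\E R_C(T)=O(k\sqrt{n\gamma_TT\log T})$ for UCB and TS with monotone scalarizations that are $O(1)$-Lipschitz in $\ell_1$, as $\bar s_\lambda$ is. (For strict monotonicity, add $\sum_i\tanh(y_i)/(kT)$; this changes $R_C(t)$ by at most $2$ for $t\le T$.) Repeating a single query shows that $\gamma_T=\Omega(\log T)$. So for the priors covered by their theorem, UCB and TS with $\bar s_\lambda$ satisfy
\[
\sum_{t\le T}\E\bar r_t=O\big(k^2\sqrt{n\gamma_TT\log T}+k\,T^{1-1/(k-1)}\big).
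\]
This recovers \eqref{eq:gz} for $k\le3$ and supplies the missing term for $k\ge4$.

\section{Conclusion}

Under a squared exponential prior, noisy black box access gives the same order of hypervolume regret as full knowledge of the objectives, up to logarithmic factors when $k=2$. The reason is that the statistical error is second order, which leaves the geometric error $T^{-1/d}$ as the main cost.

Three questions remain open. For $k=2$ and $n\ge2$, we do not know the correct power of $\log T$. For Mat\'ern kernels with $n\ge k$ and $\beta_\nu\le1/(k-1)$, our upper and lower bounds do not match, and exploration concentrated near the Pareto set may do better. Lastly, our comparison argument needs a deterministic design, so it does not tell us whether UCB or TS achieve the fast rate.

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cover} (Covering by Random Scalarizations)]
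Both parts use the same calculation. Let $D\subseteq[0,1]^k$ be compact and downward closed within the cube. Define the \emph{depth} of $a\in D$ by $\delta(a)=\max\{t\ge0:a+t\one\in D\}$, and let $Q_a\subseteq D$ be the cube with corners $a$ and $a+\delta(a)\one$. Suppose that a probability measure $P$ and $m$ independent trials satisfy, for some $M,c>0$:
\begin{enumerate}
\item[(1)] $P\{a\in D:\delta(a)<w\}\le Mw$ for all $w>0$;
\item[(2)] each trial covers each $a\in D$ with probability at least $(\delta(a)/c)^{k-1}$.
\end{enumerate}
Put $\psi(w)=\exp(-m(w/c)^{k-1})$. The expected measure of the uncovered part of $D$ is at most
\begin{equation}\label{eq:shell}
\int_D\psi(\delta(a))\,dP(a)=\int_0^\infty(-\psi'(w))\,P\{a\in D:\delta(a)<w\}\,dw\le M\int_0^\infty\psi(w)\,dw\le\frac{Mc}{m^{1/(k-1)}},
\end{equation}
because $\int_0^\infty\psi=c\,\Gamma(1+\frac1{k-1})\,m^{-1/(k-1)}$ and $\Gamma\le1$ on $[1,2]$.

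\emph{Part (a).} Apply $\phi^{-1}$ coordinatewise, and let $D=\{a\in[0,1]^k:a\le\phi^{-1}(y)\text{ for some }y\in Y\}$. Say that $y$ covers $a$ if $a\le\phi^{-1}(y)$. Let $P$ have density $p(a)=\prod_i\phi'(a_i)$ on the cube. By a change of variables, the hypervolume error is the $P$-measure of the uncovered part of $D$.

Extended by zero, $p$ is a $C^1$ function on $\R^k$. Let $D^-$ be the downward closure of $D$ in $\R^k$. Then
\[
P\{a\in D:\delta(a)<w\}=P(D^-)-P(D^--w\one)\le\frac12\int|p(a)-p(a-w\one)|\,da\le\frac w2\int\Big|\sum_i\partial_ip\Big|.
\]
The last integral equals $\E_{a\sim P}|\sum_i2\pi\cot(\pi a_i)|$. The summands are independent and centered, and each has variance $\int_0^18\pi^2\cos^2(\pi t)\,dt=4\pi^2$. So (1) holds with $M=\pi\sqrt k$.

Suppose that $\lambda+t\one\in Q_a$ for some $t$. This point lies in $D$, so $\max_Ys_\lambda\ge t$. Any maximizer $y$ then has $\phi^{-1}(y)\ge\lambda+t\one\ge a$, and it covers $a$. To find the probability of this event, project orthogonally onto $\one^\perp$. The projection maps $\Lambda$ bijectively onto the image of the unit cube, and it scales area by the same factor on every face. So the image of $\lambda$ is uniform on the image of the unit cube. The image of $Q_a$ is a copy of that set, scaled by $\delta(a)$ and contained in it. The probability is therefore $\delta(a)^{k-1}$, and (2) holds with $c=1$. Now \eqref{eq:shell} gives (a).

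\emph{Part (b).} Let $D$ be the region of the cube dominated by $Y$, let $P$ be Lebesgue measure on the cube, and say that $y$ covers $a$ if $a\le y$. On each line $\lambda+t\one$, the points of depth less than $w$ occupy a $t$-interval of length at most $w$. By \eqref{eq:lines}, (1) holds with $M=k$.

If $r\lambda\in Q_a$ for some $r\ge0$, then any maximizer $y$ of $s^{\rm HV}_\lambda$ has $y\ge r\lambda\ge a$. Let $p_a$ be the probability of this event, and let $c_k=\pi^{k/2}/(2^k\Gamma(k/2+1))$ be the volume of the positive part of the unit ball. A ray meets $Q_a$ at radii at most $\sqrt k$, in a segment of length at most $\sqrt k\,\delta(a)$. In polar coordinates,
\[
\delta(a)^k=c_k\,\E_\lambda\int_{\{r\ge0:\ r\lambda\in Q_a\}}kr^{k-1}\,dr\le p_a\,k\,c_k\,k^{k/2}\,\delta(a).
\]
Since $\Gamma(k/2+1)\ge(k/(2e))^{k/2}$, we have $k\,c_kk^{k/2}\le k(\pi e/2)^{k/2}\le(\pi e)^{k-1}\le9^{k-1}$. So (2) holds with $c=9$, and \eqref{eq:shell} gives (b).
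\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coverlower} (Optimality of the Cover)]
For $0<w\le\sqrt k$, consider the slab $S=\{u\in[0,1]^k:k/2-w\le\sum_iu_i\le k/2\}$. Every point of $S$ lies below a point of $Y$. A sum of $k$ independent uniform variables has variance $k/12$ and a symmetric unimodal density. By Chebyshev's inequality it lies in $[k/2-\sqrt k,k/2]$ with probability at least $11/24>1/3$. Unimodality then gives $\vol(S)\ge w/(3\sqrt k)$.

The part of $S$ below a given $y\in Y$ lies in a simplex of volume $w^k/k!$. Take $w=\min\{\sqrt k,\frac k{10}m^{-1/(k-1)}\}$. The bound $k!\ge\sqrt{2\pi k}\,(k/e)^k$ implies $k!/(6\sqrt k)\ge(k/10)^{k-1}$ for $k\ge2$. Hence $mw^k/k!\le w/(6\sqrt k)$. The uncovered volume is thus at least $w/(6\sqrt k)$, which is at least the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho} (Residual Variance Ratio)]
Fix an objective and drop its index. Let $\zeta$ be the spectral measure of its kernel. It is rotation invariant, has mass at most $1$, and has a positive density. Constants $c,C>0$ below do not depend on $m$.

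\emph{Step 1: reduction to derivatives.} The prior variance of $f(x)$ is a positive constant. Since $2(1-\cos t)\ge t^2/2$ for $|t|\le1$, all $x,x'\in\X$ satisfy
\[
\Var(f(x)-f(x'))\ge\frac12\int_{\|\omega\|_1\le1}\big(\omega\cdot(x-x')\big)^2d\zeta(\omega)\ge c\|x-x'\|_1^2 .
\]
We have $\eps(x)=\Pi f(x)$, where $\Pi$ is the orthogonal projection in $L^2$ onto the complement of the span of the observations. So $\eps$ is continuously differentiable in $L^2$. Let $J=\sup_{x\in\X,\,j}\|\partial_j\eps(x)\|_{L^2}$. Then $\|\eps(x)-\eps(x')\|_{L^2}\le J\|x-x'\|_1$. The variance ratios for this objective are therefore at most
\begin{equation}\label{eq:rhoJ}
C(v_m+J^2).
\end{equation}

\emph{Step 2: interpolation.} Let $s\ge1$ be such that $M_s:=(\int|\omega_1|^{2s}d\zeta)^{1/2}$ is finite, and let $N=\lfloor s\rfloor$. For real $t$,
\[
\Big|e^{\mathrm it}-\sum_{l\le N}\frac{(\mathrm it)^l}{l!}\Big|\le\min\Big\{\frac{|t|^{N+1}}{(N+1)!},\frac{2|t|^N}{N!}\Big\}\le\frac{2|t|^s}{N!}.
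\]
Let $P_x$ be the degree $N$ Taylor polynomial at $x$ of the $L^2$-valued map $f$. The spectral representation of $f$ gives
\begin{equation}\label{eq:taylor}
\|f(x')-P_x(x')\|_{L^2}\le2M_s\|x'-x\|_2^s/N! .
\end{equation}
Fix $x\in\X$, a coordinate vector $\mathbf e_j$, and $0<h\le1/2$. Choose a sign so that $x\pm t\mathbf e_j\in\X$ for $t\in[0,h]$. For a unit vector $Z\in L^2$, consider the real polynomial $t\mapsto\langle Z,\Pi P_x(x\pm t\mathbf e_j)\rangle$. It has degree at most $N$, and by \eqref{eq:taylor} its absolute value on $[0,h]$ is at most $\sqrt{v_m}+2M_sh^s/N!$. Its derivative at $0$ is $\pm\langle Z,\partial_j\eps(x)\rangle$. Markov's inequality for polynomials bounds this derivative by $2N^2/h$ times the maximum absolute value on $[0,h]$. Taking the supremum over $Z$, $x$ and $j$,
\begin{equation}\label{eq:markov}
J\le\frac{2N^2}h\Big(\sqrt{v_m}+\frac{2M_sh^s}{N!}\Big).
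\end{equation}

\emph{Step 3: squared exponential kernels.} Gaussian moments give $M_N^2\le2^NN!\,\ell^{-2N}$. Take $h=\min\{1/2,\ell/4\}$ and $s=N=\lceil\log m\rceil+1$. Then $2M_Nh^N/N!\le2(\sqrt2/4)^N\le2e^{-N}\le1/m$. Combining \eqref{eq:v}, \eqref{eq:rhoJ} and \eqref{eq:markov} gives $\rho_m=O(\gamma_m\log^4m/m)$.

\emph{Step 4: Mat\'ern kernels.} Fix $s\in(1,\nu)$, so that $M_s<\infty$. We have $0<v_m\le1$. Taking $h=v_m^{1/(2s)}/2$ in \eqref{eq:markov} gives $\rho_m=O(v_m^{1-1/s})$.

We bound $\gamma_m$ by a finite rank approximation, in the manner of \cite{vkp}. Split $\X$ into $q^n$ equal cubes. By \eqref{eq:taylor}, every $f(x)$ is within $Cq^{-s}$ in $L^2$ of the span of the Taylor coefficients at their centers. This span has dimension at most $Cq^n$. Projecting onto it splits any $m\times m$ kernel matrix into positive semidefinite parts $K=K'+K''$, where $K'$ has rank at most $Cq^n$ and $\tr K''\le Cmq^{-2s}$. Therefore
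\[
\log\det(I+\tau^{-2}K)\le\log\det(I+\tau^{-2}K')+\tau^{-2}\tr K''\le Cq^n\log(1+m/\tau^2)+Cmq^{-2s}.
\]
With $q=\lceil m^{1/(2s+n)}\rceil$ we get $\gamma_m=O(m^{n/(2s+n)}\log m)$. By \eqref{eq:v}, $\rho_m=O(m^{-(2s-2)/(2s+n)}\log m)$. Choosing $s$ close enough to $\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (Lower Bound)]
\emph{The event.} Let $\eta=1/(20n)$ and $c_0=\eta/(2d)$. Define affine functions
\[
f_i^0(x)=z_i+\frac3{10}+\eta\Big(l_i(x)-\sum_{j>d}x_j\Big),\qquad
l_i(x)=\begin{cases}x_i& \text{if } i\le d,\\ -\sum_{j\le d}x_j& \text{if } i=d+1,\\ 0& \text{if } i>d+1.\end{cases}
\]
Let $\mathcal E$ be the event that $\|f_i-f_i^0\|_\infty\le1/20$ and $\Lip(f_i-f_i^0)\le c_0$ for all $i$. Since $|f_i^0-z_i-3/10|\le1/20$ on $\X$, statement (i) holds on $\mathcal E$.

The support of a centered Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space \cite[Lemma 5.1]{vv}. Our spectral densities are continuous and positive. So this Hilbert space contains the restriction to $\X$ of every real function whose Fourier transform is smooth and compactly supported. Let $\chi$ be such a function with $\chi(0)=1$. For $t>0$ the function $x\mapsto f_i^0(x)\chi(tx)$ is of the same kind, and it tends to $f_i^0$ in $C^1(\X)$ as $t\to0$. Thus $f_i^0$ lies in the support of $f_i$ in $C^1(\X)$. By independence, $\Pr(\mathcal E)>0$. From now on we work on $\mathcal E$.

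\emph{Separation.} Let $\X_0=\{x\in\X:x_j=0\text{ for all }j>d\}$. Setting the last $n-d$ coordinates of $x$ to zero raises each $f_i^0$ by $\eta\sum_{j>d}x_j$, and changes $f_i-f_i^0$ by at most $c_0\sum_{j>d}x_j$. No objective decreases, so we may assume that all queries lie in $\X_0$.

For $p,x\in\X_0$, the $d+1$ numbers $l_i(p)-l_i(x)$ with $i\le d+1$ sum to zero, and one of them has absolute value $\|p-x\|_\infty$. The largest is therefore at least $\|p-x\|_\infty/d$. It follows that
\begin{equation}\label{eq:sep}
\max_{i\le d+1}\big(f_i(p)-f_i(x)\big)\ge(\eta/d-c_0)\|p-x\|_\infty=c_0\|p-x\|_\infty .
\end{equation}

\emph{Packing.} Split $\X_0$ into $q^d$ equal cubes, where $q=\lceil(2T)^{1/d}\rceil$. At least $T$ of them have no query in their relative interior. Put $\delta=c_0/(2q)\le1/5$. For the center $p$ of each such cube, let
\[
Q_p=\prod_{i\le d+1}\big(f_i(p)-\delta,\ f_i(p)\big]\times\prod_{i>d+1}\big[z_i,\ z_i+\tfrac15\big].
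\]
By (i), the box $Q_p$ lies between $z$ and $F(p)$. If $x$ is a query or another center, then $\|p-x\|_\infty\ge1/(2q)$, so by \eqref{eq:sep} no point of $Q_p$ lies below $F(x)$. The boxes $Q_p$ are thus disjoint from one another and from the region dominated by the queries. Since $q\le2(2T)^{1/d}$,
\[
r_T\ge T\,\delta^{d+1}\,5^{-(k-d-1)}\ge c\,T^{-1/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb} (Reduction to Scalarized Regret)]
We use $k^{1/(k-1)}\le2$. If $T<k$, then $kT^{-1/(k-1)}\ge1\ge\bar r_T$, so assume that $T\ge k$. Let
\[
g(\lambda)=\max_{x\in\X}\bar s_\lambda(F(x))-\max_{t\le T}\bar s_\lambda(F(x_t)).
\]
Let $P$ be the uniform measure on $\Lambda$, and let $P_T$ be the empirical measure of $\lambda_1,\dots,\lambda_T$. By \eqref{eq:lines}, $\bar r_T=k\int g\,dP$. Also $\int g\,dP_T\le R_C(T)/T$ and $\Lip(g)\le2$. Hence
\[
\bar r_T\le\frac kTR_C(T)+2k\,\mathcal W,\qquad\text{where }\ \mathcal W=\sup_{\Lip(h)\le1}\int h\,d(P-P_T).
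\]
The supremum removes the dependence between $g$ and the weights. We bound it by the dyadic method of \cite{dudley}.

At level $j\ge0$, split $\Lambda$ into $N_j=k2^{j(k-1)}$ dyadic cells of side $2^{-j}$. Let $h_j$ be the cellwise $P$-average of $h$ at level $j$, and let $h_{-1}=\int h\,dP$. Then $|h-h_j|\le2^{-j}$ and $|h_j-h_{j-1}|\le2^{1-j}$. By Cauchy--Schwarz, the sum of $|P(Q)-P_T(Q)|$ over the cells $Q$ of level $j$ has mean at most $\sqrt{N_j/T}$. Telescoping up to a level $j_0$ gives
\[
\E\,\mathcal W\le2^{-j_0}+\sum_{j=0}^{j_0}2^{1-j}\sqrt{N_j/T}.
\]
Take the largest $j_0$ with $N_{j_0}\le T$. Then $2^{-j_0}\le4T^{-1/(k-1)}$. Consecutive terms of the sum have ratio $2^{(k-3)/2}$. For $k\ge4$ the sum is at most an absolute constant times its last term, which is at most $2^{1-j_0}$. For $k\le3$ it has $O(\log T)$ terms, each of size $O(T^{-1/2})$. The theorem follows.
\end{proof}

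\end{document}
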